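\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{A Square-Root Law for Small Weights\\ and Depth-Separation Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
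\maketitle

\begin{abstract}
Vardi and Shamir showed that, at inverse-polynomial $L_2$ accuracy, constant-depth ReLU networks do not need super-polynomial weights, and that separating large constant depths would imply new lower bounds for threshold circuits. Both results rest on a simulation whose size is polynomial in the inverse accuracy $1/\epsilon$. We determine the optimal dependence on $\epsilon$. For networks of constant depth and $\poly(d)$ width on $[0,1]^d$, it is $\Phi^{\Theta(1)}$ in both cases, where $\Phi=\exp\sqrt{\log d\cdot\log(1/\epsilon)}$. First, every Lipschitz function computed by such a network has an $\epsilon$-approximation in which the product of the layer widths and weight bounds is $\Phi^{O(1)}$, and an explicit $1$-Lipschitz network of depth $4$ requires $\Phi^{\Omega(1)}$. Second, under the uniform distribution, every two adjacent depths are unconditionally separated by a width lower bound of $\Phi^{\Omega(1)}$, whereas a separation by $\Phi^{\omega(1)}$ at depth $6$ or more would solve an open problem on threshold circuits.
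\end{abstract}

\section{Introduction}

The expressive power of a neural network depends on its width, its depth and the magnitude of its weights. How these resources can be traded for one another depends on a fourth parameter, the required accuracy. Many constructions reach high accuracy with a small network by using very large weights, and several lower bounds for shallow networks apply only when the accuracy is high.

Vardi and Shamir~\cite{VS} proved two general theorems for $L_2$ accuracy $\epsilon=1/\poly(d)$, where $d$ is the input dimension, the target is bounded and the input distribution is sufficiently regular. The first says that a network of constant depth $k$, polynomial width and arbitrary weights can be replaced by one of depth $3k+3$ with polynomial width and weights. The second says that a super-polynomial separation between depth $k\geq4$ and a larger constant depth would separate threshold circuits of depth $k-2$ from those of some larger constant depth. Both proofs round the input to a grid so fine that the network rarely notices the rounding. The resulting networks have size polynomial in $1/\epsilon$.

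How far can this dependence on the accuracy be improved? For a target with a steep step, weights polynomial in $1/\epsilon$ are clearly needed at constant depth. For a Lipschitz target there is no such obstacle, and one might expect a poly-logarithmic dependence, or none at all. For the barrier, the question is which lower bounds at accuracy $\epsilon$ can be proved without progress in circuit complexity. We show that the two questions have the same answer, which is neither polynomial nor poly-logarithmic. It is a constant power of
\[
\Phi(d,\epsilon)=\exp\sqrt{\log d\cdot\log(1/\epsilon)}~.
\]
Equivalently, \emph{accuracy $d^{-m^2}$ costs $d^{\Theta(m)}$}. For instance, accuracy $2^{-d}$ costs $2^{\Theta(\sqrt{d\log d})}$. The upper bounds hold for all $\epsilon\leq 1/d$, and the lower bounds match them for $d^{-d^2}\leq\epsilon\leq d^{-C}$, where $C$ depends only on the depth.

\subsection*{Main Result 1: The Cost of Small Weights}

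We measure a network by its \emph{cost}, which is essentially the product, over the layers, of the width and the largest weight. At constant depth, polynomial cost is the same as polynomial width and polynomial weights. We show that every $1$-Lipschitz function computed by a network of constant depth, polynomial width and arbitrary weights has an $\epsilon$-approximation of cost $\Phi^{O(1)}$. We then give a $1$-Lipschitz network of depth $4$ for which every $\epsilon$-approximation, of any depth, has cost $\Phi^{\Omega(1)}$.

Thus, large weights can be essential inside a network even when the function it computes has no large slopes. The polynomial bounds of~\cite{VS} fail at every super-polynomially small accuracy, already for Lipschitz targets and uniform inputs. In the supremum norm, the same example requires cost $\epsilon^{-\Omega(1)}$.

\subsection*{Main Result 2: The Location of the Depth-Separation Barrier}

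At accuracy $\epsilon$, the argument of~\cite{VS} obstructs width lower bounds that are super-polynomial in $d/\epsilon$. We show that the barrier begins much earlier. A separation between depth $k$ and a larger constant depth, with a width lower bound of $\Phi^{\omega(1)}$, already implies a separation for threshold circuits of depth $k-4$. We also prove an unconditional separation between depths $k$ and $k+1$, for every $k\geq2$, with a width lower bound of $\Phi^{\Omega(1)}$ under the uniform distribution. This locates the barrier up to a constant in the exponent.

\subsection*{Related Work}

\textbf{Weight magnitudes.}
Weight reduction for threshold circuits is due to Goldmann, H{\aa}stad and Razborov~\cite{GHR}. Maass~\cite{Maass} used linear programming to bound the precision needed by piecewise linear networks on discrete inputs. We use both tools, as well as the idea from~\cite{VS} of running a threshold circuit on a rounded input. Weights of magnitude $B$ can always be traded for a factor of $O(\log B)$ in depth~\cite{PGEB}, but this does not give a cost independent of $B$. Petersen, Raslan and Voigtlaender~\cite{PRV} showed that, for a fixed architecture, the function computed does not stably control the weights. Our lower bound allows the architecture to change. We are not aware of an earlier general weight reduction whose cost is sub-polynomial in $1/\epsilon$.

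\textbf{Depth separation and accuracy.}
Depths $2$ and $3$ were separated in~\cite{ES,Daniely}, and the role of accuracy in these results was studied in~\cite{SES}. The lower bounds of~\cite{Telgarsky,LS,SS,Yarotsky} hold against all constant depths at once, so they give no super-polynomial separation between two constant depths. Further circuit-complexity barriers appear in~\cite{VRPS,KM}.

The closest work on the lower-bound side is by Safran~\cite{Safran}, who separated all adjacent depths with a width lower bound of about $2^d$, for a distribution on constant-size cubes at radius $2^{\Theta(d^3)}$. Rescaled to the uniform distribution, this corresponds to accuracy $2^{-\Theta(d^4)}$, that is, to a bound of $\exp(\Omega(\log^{1/4}(1/\epsilon)))$. Our hierarchy uses his recursive scheme, in which each layer creates many small copies of a hard function. The new ingredient is a placement of the copies that attains the rate of the barrier.

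Section~\ref{sec:prelim} gives definitions and Section~\ref{sec:results} states the results. Section~\ref{sec:ideas} explains the ideas, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
We write $[n]=\{1,\ldots,n\}$ and $[z]_+=\max\{0,z\}$. Clipping to $[-a,a]$ is denoted by $\clip_a(z)=[z+a]_+-[z-a]_+-a$. For $J\subseteq[d]$, the span of the unit vectors $\be_i$, $i\in J$, is denoted by $\reals^J$. Lipschitz constants refer to the $\ell_1$ norm; using another $\ell_p$ norm changes them by a factor of at most $d$. The norm $\|\cdot\|_{L_2}$, with no distribution named, refers to the uniform distribution on $[0,1]^d$. We assume $d\geq2$. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\poly(\cdot)$ may depend on depths that are declared constant, but never on $m$.

\textbf{Neural networks.}
A network of depth $k$ has $k-1$ non-empty hidden layers of ReLU neurons and an affine output layer. Let $n_0=d$, and let $n_i$ be the size of the $i$-th hidden layer. The width is the largest size of a hidden layer. Let $B_i$ be the maximum of $1$ and the absolute values of the weights and biases in layer $i$. We define
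\[
\cost(N)=\prod_{i=1}^k(n_{i-1}+1)B_i~.
\]
A network of width at most $W$, where $W\geq d$, with parameters bounded by $B\geq1$, has cost at most $(2WB)^k$. Unless stated otherwise, parameters are arbitrary real numbers.

\textbf{Threshold circuits.}
A threshold gate outputs $1$ if an affine function of its Boolean inputs is positive, and $0$ otherwise. Its weights may be taken to be integers. It then equals $[t]_+-[t-1]_+$, where $t$ is the value of the affine function. The size of a circuit counts both inputs and gates. We use three known facts.
\begin{itemize}
\item[(F1)] A threshold circuit of constant depth $D$ and size $n$ is equivalent to one of depth $D+1$ whose size and integer weights are at most $\poly(n)$~\cite{GHR}.
\item[(F2)] Addition of $n$ integers of $n$ bits, and comparison, multiplication and division of two such integers, have threshold circuits of constant depth and size $\poly(n)$~\cite{HAB}.
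\item[(F3)] A feasible finite system of weak linear inequalities in $l$ variables, with integer coefficients of absolute value at most $a$, has a rational solution whose numerators and common denominator have $\poly(l,\log a)$ bits~\cite{Maass}.
\end{itemize}

\textbf{Probability densities.}
A random vector is \emph{$s$-regular} if it has a density $\mu$ and the conditional density of each coordinate, given the others, is at most $s$. This is the condition of~\cite{VS} without its exceptional event of inverse-polynomial probability, which is too large to ignore at our accuracy. The uniform distribution on $[0,1]^d$ is $1$-regular.

The condition says that $\mu(\bx)\leq s\int\mu(\bx+t\be_i)\,dt$ for all $i$ and almost all $\bx$. It is therefore preserved by taking marginals and by adding an independent random vector. By the chain rule, the conditional density of any $j$ coordinates, given the others, is at most $s^j$.

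\section{Results}\label{sec:results}

We state the theorems in terms of an integer $m$. Recall that $\epsilon=d^{-m^2}$ corresponds to $\Phi=d^m$.

\subsection{Neural networks with small weights}

\begin{theorem}\label{thm:upper}
Let $k$ be a constant and let $s\geq d$. Let $f:[0,1]^d\to[-1,1]$ be a $1$-Lipschitz function computed by a depth-$k$ network with at most $s$ hidden neurons and arbitrary weights. Let $\mu$ be an $s$-regular distribution on $[0,1]^d$. For every integer $m\geq1$ there is a network $\hat N$ of depth $O(1+\log m)$ with
\[
\cost(\hat N)\leq s^{O(m)}\qquad\text{and}\qquad\|\hat N-f\|_{L_2(\mu)}\leq s^{-m^2}~.
\]
\end{theorem}

The next theorem shows that this tradeoff is optimal.

\begin{theorem}\label{thm:lower}
Let $d\geq512$ and $1\leq m<d$. There is a $1$-Lipschitz function $f:[0,1]^d\to[0,1]$, computed by a network of depth $4$ and width $O(md)$, such that every network $N$ of any depth with $\cost(N)<d^m$ satisfies
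\[
\|N-f\|_{L_2}>d^{-13m^2}\qquad\text{and}\qquad\sup_{\bx\in[0,1]^d}|N(\bx)-f(\bx)|>d^{-6m}~.
\]
This remains true if biases are not counted in the cost.
\end{theorem}

\begin{remark}[Super-polynomial accuracy]
If $\epsilon=d^{-\omega(1)}$, we can choose $m\to\infty$ with $m<d$ and $d^{-13m^2}\geq\epsilon$. The resulting $1$-Lipschitz networks have depth $4$ and width $O(d^2)$. They have no $\epsilon$-approximation of constant depth, polynomial width and polynomial weights.
\end{remark}

\begin{remark}[Approximate representations]\label{rem:approx}
For uniform $\mu$, the given network $N$ in Theorem~\ref{thm:upper} need not be $1$-Lipschitz or equal to $f$. It suffices that $f$ is $1$-Lipschitz and $\|N-f\|_{L_2}\leq s^{-Cm^2}$, for a suitable $C=C(k)$. We verify this at the end of the proof.
\end{remark}

\begin{remark}[Depth]
The network $\hat N$ consists of a constant number of layers of width and weights $s^{O(m)}$, followed by $O(1+\log m)$ layers of width $O(m)$ and constant weights that compute a median. The recent two-hidden-layer networks for the maximum~\cite{BHRSY,Zimmermann} offer another way to compute this median. We do not use them, since Theorem~\ref{thm:lower} holds at every depth.
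\end{remark}

\subsection{Barriers to depth separation}

\begin{theorem}\label{thm:barrier}
Let $k'>k\geq5$ be constants, let $m=m(d)\geq1$ be integers, and let $\epsilon=d^{-m^2}$. Let $\mu_d$ be $\poly(d)$-regular distributions on $[0,1]^d$, and let $f_d:[0,1]^d\to[-1,1]$. Suppose that, in $L_2(\mu_d)$, the functions $f_d$ can be approximated within $\epsilon$ by networks of depth $k'$ and width $\poly(d)$, but cannot be approximated within $2\epsilon$ by networks of depth $k$ and width $d^{O(m)}$. Then some family of Boolean functions has polynomial-size threshold circuits of constant depth, but none of depth $k-4$.
\end{theorem}

To our knowledge, this conclusion is open for every $k\geq6$. For $k\geq8$ it faces the natural-proofs barrier~\cite{RR,KL}. Compared with~\cite{VS}, the reduction loses two more layers, and in return it replaces the width $d^{O(m^2)}$ by $d^{O(m)}$. Lower bounds of this smaller order can be proved unconditionally.

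\begin{theorem}\label{thm:hierarchy}
Let $d\geq512$, $1\leq m\leq d$ and $k\geq2$. There is a function $f:[0,1]^d\to[0,1]$, computed by a network of depth $k+1$ and width $O(md)$, such that every network $N$ of depth $k$, width at most $(d/8)^m$ and arbitrary weights satisfies
\[
\|N-f\|_{L_2}>2d^{-5km^2}~.
\]
\end{theorem}

\begin{remark}[The barrier is sharp]
Let $\sqrt{5k}\leq m\leq d$, and apply Theorem~\ref{thm:hierarchy} with $\lfloor m/\sqrt{5k}\rfloor$ in place of $m$. This gives a separation of the kind considered in Theorem~\ref{thm:barrier}, with $k'=k+1$ and a width lower bound of $d^{\Omega(m)}$. Improving the bound to $d^{\omega(m)}$, for any target and any constant $k'$, would yield the circuit lower bound.
\end{remark}

\section{Proof ideas}\label{sec:ideas}

\subsection{Neural networks with small weights}

Round a random input to a grid of spacing $h$. The rounding changes the activation pattern with probability at most $h\cdot\poly(d)$, and making this error negligible is what costs $\poly(1/\epsilon)$. We ask the grid point only for a \emph{list} of candidate patterns. A linear region that passes near the grid point has an $\ell_1$-nearest point, which is determined by some $j$ neurons and $j$ coordinates. The probability that some nearby region has $j\geq m$ is at most $(h\cdot\poly(d))^m$. The regions with $j<m$ can be enumerated by a threshold circuit of size $d^{O(m)}$. With $h=d^{-O(m)}$, the failure probability is $d^{-\Omega(m^2)}$. Locating a point by first enclosing it in a small cube goes back to Meyer auf der Heide~\cite{MadH}.

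It remains to choose from the list. The input may be extremely close to the boundary of its region, and with small weights a tiny margin cannot switch a large value on or off. However, nearby regions of a Lipschitz function have nearly equal affine pieces. We perturb the input at geometrically decreasing scales, and write $f$ as a telescoping sum of the affine pieces found at these scales. Each term is then about as small as the margin available for selecting it. Finally, a median of independent trials reduces the failure probability. Medians were used for a similar purpose in~\cite{LSYZ}.

For the lower bound, we place $d^m$ narrow peaks at equally spaced values of one coordinate $t$. The other $m$ coordinates of each peak spell out its position in base $d$, at a very small scale. With large weights, a network can read these digits and subtract the position from $t$. We show that a network of small cost cannot use them: if it is to produce the peak, some hidden neuron must already change sign near the right value of $t$ when all the digits are erased. This forces $d^m$ breakpoints on one line. Each peak has volume $d^{-O(m^2)}$, which accounts for the accuracy.

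\subsection{Barriers to depth separation}

When large weights are allowed, the correct entry of the list can be selected in a fixed number of layers. The depth of the original network then affects only the depth of the circuit that produces the list. A collapse of constant-depth threshold circuits would thus give networks of fixed depth and width $d^{O(m)}$.

For the hierarchy, we place $d^m$ cubes of side $d^{-O(m)}$ in $[0,1]^m$, so that every hyperplane meets fewer than $8^m$ of them. Their corners form a random sumset, which allows a single hidden layer to magnify each of them to $[0,1]^m$. As in~\cite{Safran}, the first layer of a narrow network is affine on one of the cubes, and we recurse inside that cube.

\section{Proofs}\label{sec:proofs}

\subsection{Short lists of activation patterns}

Throughout this subsection, $N$ has constant depth $k$ and at most $s$ hidden neurons, where $s\geq d$. We fix $m\geq1$ and put
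\[
S=s^m,\qquad\kappa=2s^2(2s+1)^k~.
\]
Let $z_v(\bx)$ be the input to the hidden neuron $v$. A \emph{pattern} $\pi$ assigns a bit $\pi_v$ to each hidden neuron. The pattern of $\bx$ has $\pi_v=1$ exactly when $z_v(\bx)>0$. Replacing each ReLU $u$ by multiplication by $\pi_u$ turns $z_v$ into an affine function $z_v^\pi$, and the output into an affine function $\ell^\pi$. Their coefficients are real polynomials of degree at most $k$ in the bits of $\pi$, and $z^\pi_v$ involves only the bits of layers before $v$. Let
\[
C_i(\pi)=\{\bx:(2\pi_v-1)z_v^\pi(\bx)\geq0\text{ for all $v$ in the first $i$ layers}\}~.
\]
By induction on the layers, the same set is obtained with $z_v$ in place of $z_v^\pi$, and on it $z_v=z_v^\pi$ for all $v$ in the first $i+1$ layers. In particular, $N=\ell^\pi$ on $C_{k-1}(\pi)$. By considering the first layer where two patterns differ, we also see that
\begin{equation}\label{eq:wrong}
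\text{if $\pi$ is not the pattern of $\bx$, then $(2\pi_v-1)z_v^\pi(\bx)\leq0$ for some $v$.}
\end{equation}

Call $N$ \emph{generic} if, for every $\pi$, any subset of the functions $z_v^\pi$ with linearly dependent gradients has no common zero. In particular, no $z_v^\pi$ vanishes identically. Almost every choice of hidden biases makes $N$ generic. Indeed, the gradients do not depend on the biases, and the vector $(z_v^\pi(\mathbf 0))_v$ is the image of the biases under a triangular linear map with unit diagonal. Each of the finitely many possible violations therefore imposes a non-trivial linear equation on the biases. Hence we can make $N$ generic while changing it by an arbitrarily small amount, uniformly on $\reals^d$.

\begin{lemma}\label{lem:list}
Let $N$ be generic. There is $R\leq(2s^2)^{km}$, and for every $\bc\in\reals^d$ a list $\cl(\bc)$ of $R$ patterns, possibly with repetitions, with the following properties.
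\begin{enumerate}
\item If $\bc$ is a fixed affine function of $n$ bits, then $\cl(\bc)$ is computed from these bits by a threshold circuit of constant depth and size $\poly(n,S)$.
\item If $\bc$ is $s$-regular and $\kappa\rho\leq\frac12$, then with probability at least $1-2(\kappa\rho)^m$ the list contains the pattern of every $\bx$ with $\|\bx-\bc\|_1\leq\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build the list layer by layer, starting with the empty pattern. Let $\pi$ be a listed pattern on the first $i-1$ layers. We form one extension to layer $i$ for each triple $(T,J,\beta)$, where $T$ is a set of neurons in the first $i$ layers, $J\subseteq[d]$, $|T|=|J|<m$ and $\beta\in\{0,1\}^T$. Let $a_v$ be the row vector of partial derivatives of $z_v^\pi$ in the coordinates $J$, and let $A$ be the matrix with rows $a_u$, $u\in T$. For $v\in T$ in layer $i$, set $\pi_v=\beta_v$. For every other $v$ in layer $i$, set $\pi_v=1$ exactly when
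\begin{equation}\label{eq:det}
\det A\cdot\det\begin{pmatrix}A&(z_u^\pi(\bc))_{u\in T}\\ a_v&z_v^\pi(\bc)\end{pmatrix}>0~.
\end{equation}
The empty determinant is $1$. If $A$ is invertible, then by the Schur complement formula the left side is $(\det A)^2z_v^\pi(\bp)$, where $\bp$ is the unique common zero of the $z_u^\pi$, $u\in T$, in $\bc+\reals^J$. There are at most $\sum_{j<m}(2sd)^j\leq(2s^2)^m$ triples per layer, which gives the bound on $R$.

The left side of~\eqref{eq:det} has degree at most $2km$ in the earlier pattern bits, and degree at most $1$ in the $n$ input bits. It has at most $(s+1)^{2km}(n+1)$ monomials. Hence each stage is computed by a layer of AND gates and a layer of threshold gates. This proves the first property.

For the second property we exclude two events.

The first event is that, for some $\pi$, $T$ and $J$ with $|T|>|J|$, the functions $z_v^\pi$, $v\in T$, have a common zero in $\bc+\reals^J$. By genericity, their common zero set is empty or has codimension $|T|$. The event thus confines $\bc$ to finitely many proper affine subspaces, and has probability zero.

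To define the second event, call $\bp\in\bc+\reals^J$ \emph{isolated} if no other point of $\bc+\reals^J$ has the same sign vector $(\sgn z_v(\bp))_v$, where $\sgn$ takes values in $\{-1,0,1\}$. The event is that, for some $J$ with $|J|\geq m$, there is an isolated point within $\ell_1$ distance $\rho$ of $\bc$. Fix $J$ with $|J|=j$, and condition on the coordinates of $\bc$ outside $J$. This fixes the subspace $\bc+\reals^J$ and its isolated points. By the standard count of faces in a hyperplane arrangement, $s$ affine functions on $\reals^j$ have at most $\sum_{l\leq j}2^l\binom sl\leq(2s+1)^j$ sign vectors. Applying this layer by layer, there are at most $(2s+1)^{kj}$ isolated points. Each is within distance $\rho$ of $\bc$ with conditional probability at most $(2\rho s)^j$. So the second event has probability at most
\[
\sum_{j\geq m}d^j(2s+1)^{kj}(2\rho s)^j\leq\sum_{j\geq m}(\kappa\rho)^j\leq2(\kappa\rho)^m~.
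\]

Suppose that neither event occurs. Let $\|\bx-\bc\|_1\leq\rho$, let $\pi$ be the pattern of $\bx$, and assume by induction that its first $i-1$ layers are listed. The points of the polyhedron $C_i(\pi)$ that are nearest to $\bc$ in $\ell_1$ form a non-empty compact convex set. Let $\bp$ be an extreme point of this set. Since $\bx\in C_i(\pi)$, we have $\|\bp-\bc\|_1\leq\rho$. Let $J$ be the support of $\bp-\bc$, and let $T$ consist of the neurons $v$ in the first $i$ layers with $z_v^\pi(\bp)=0$.

The corresponding $|T|\times|J|$ matrix $A$ has independent columns. Otherwise, $\bp$ could be moved slightly in both directions along a non-zero vector of $\reals^J$ while remaining in $C_i(\pi)$. The distance to $\bc$ is affine along this short segment, hence constant by minimality, and this contradicts extremality. So $|T|\geq|J|$. Since the first event does not occur, $|T|=|J|$ and $A$ is invertible.

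Any point of $\bc+\reals^J$ with the same sign vector as $\bp$ lies in $C_i(\pi)$ and is a common zero of the $z_v^\pi$, $v\in T$. Thus $\bp$ is isolated. Since the second event does not occur, $|J|<m$. For $v\notin T$ in layer $i$, the number $z_v^\pi(\bp)$ is non-zero, and it is positive exactly when $\pi_v=1$. Therefore the triple $(T,J,\pi|_T)$ produces the first $i$ layers of $\pi$.
\end{proof}

We apply the lemma to a randomly shifted grid.

\begin{lemma}\label{lem:grid}
Let $N$ be generic, let $0<q\leq\frac12$, and let $h=1/\lceil2\kappa d/q\rceil$. Let $\tau$ be uniform in $[0,h)^d$. For $\bx\in[0,1]^d$, let $\bc$ be obtained by rounding $\bx$ down to the grid $\tau+h\integers^d$.
\begin{enumerate}
\item For fixed $\tau$, the point $\bc$ is an affine function of $d(1+1/h)$ bits. For $0<\Delta\leq h$, one hidden layer of width $O(d/h)$, with parameters of magnitude $O(1/\Delta)$, computes these bits. For each $\bx$, it errs with probability at most $d\Delta/h$ over $\tau$.
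\item If $\bx$ is $s$-regular and independent of $\tau$, then with probability at least $1-2q^m$ the list $\cl(\bc)$ contains the pattern of every $\bx'$ with $\|\bx'-\bx\|_\infty\leq h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\leq l\leq1/h$, let $u_{i,l}$ indicate that $x_i\geq\tau_i+lh$. Then $c_i=\tau_i-h+h\sum_lu_{i,l}$. With $t=(x_i-\tau_i-lh)/\Delta$, we have $u_{i,l}=[t]_+-[t-1]_+$ unless $x_i-c_i<\Delta$. For every $\bx$, the vector $\bx-\bc$ is uniform in $[0,h)^d$, which proves the first claim. It also shows that $\bx-\bc$ is independent of $\bx$, so $\bc$ is $s$-regular. The second claim is Lemma~\ref{lem:list} with $\rho=2dh$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

For a generic network, let $G_v^\pi$ be the function $(2\pi_v-1)z_v^\pi$ divided by the largest absolute value of its $d+1$ coefficients, including the constant term. We first show that the coefficients of $G_v^\pi$ and $\ell^\pi$ can be computed from $\pi$, whatever the weights of $N$ are.

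\begin{lemma}\label{lem:coef}
For every integer $Z\geq2$, a threshold circuit of constant depth and size $\poly(s,\log Z)$ computes from $\pi$ binary approximations, with error at most $2/Z$, of all coefficients of the $G_v^\pi$, and of all coefficients of $\ell^\pi$ that lie in $[-6d,6d]$.
\end{lemma}

\begin{proof}
The coefficients of $z_v^\pi$ and $\ell^\pi$ are polynomials in $\pi$ with $\poly(s)$ monomials in total. Let $\alpha$ be the real vector consisting of the number $1$ and the coefficients of these polynomials. Each polynomial, and also the constant $1$, has the form $\inner{\alpha,\chi}$ for a Boolean vector $\chi$ computed from $\pi$ by AND gates.

For each integer vector $\bw$ with $\|\bw\|_\infty\leq7dZ$, require $\inner{\alpha',\bw}$ to be at least $1$, equal to $0$, or at most $-1$, according to the sign of $\inner{\alpha,\bw}$. A large multiple of $\alpha$ satisfies this system. By (F3), after clearing denominators, it has an integer solution $\alpha'$ with $\poly(s,\log Z)$ bits.

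Replacing $\alpha$ by $\alpha'$ preserves the signs of the numbers $\inner{\alpha,\chi}$ and the order of their absolute values. It also preserves the comparison of every ratio $\inner{\alpha,\chi}/\inner{\alpha,\chi'}$ with every fraction $j/Z$, $|j|\leq6dZ$. Hence each such ratio in $[-6d,6d]$ changes by at most $1/Z$. Up to known signs, all the required numbers are ratios of this kind. We compute them from $\alpha'$ within $1/Z$ using (F2).
\end{proof}

\textbf{Preparation.}
Precede the given network by the map $t\mapsto[t]_++[-t]_+-2[t-1]_+$ in each coordinate. This extends $f$ by reflection to a $1$-Lipschitz function from $[-1,2]^d$ to $[-1,1]$. It replaces $k$ by $k+1$ and $s$ by $4s$, which does not affect the statement, so we keep the same letters. Put $S=s^m$, $\epsilon=S^{-m}$ and $q=1/(128S^2)$. Take $R$ from Lemma~\ref{lem:list} and $h$ from Lemma~\ref{lem:grid}. Neither depends on the parameters of the network, and $5dh\leq1$. Define
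\[
\nu=\lceil\log_2(2/\epsilon)\rceil,\qquad\gamma_j=2^{-j}h\quad(0\leq j\leq\nu),\qquad\theta=\frac{q}{16dRs(\nu+1)},\qquad\eta=\theta\gamma_\nu~.
\]
The numbers $R$, $1/h$, $\nu$, $1/\theta$ and $\log(1/\eta)$ are all at most $\poly(S)$. Perturb the biases to obtain a generic network $N$ with $|N-f|\leq\eta$ on $[-1,2]^d$.

\textbf{One trial.}
Choose a grid shift $\tau$ and, independently, $\xi$ uniform in $[-1,1]^d$. Both are hardwired into the network. Write $\bx_j=\bx+\gamma_j\xi$ and $\cl(\bc)=(\pi^1,\ldots,\pi^R)$.

The trial first computes the bits of $\bc$, with $\Delta=qh/(2d)$. It then computes the list, the bits $D_r$ indicating that $\pi^r$ occurs earlier in the list, and the coefficients from Lemma~\ref{lem:coef} for every $\pi^r$, with $Z=\lceil2(2d+1)/\eta\rceil$. By (F1), this takes a constant number of ReLU layers of width and weights $\poly(S)$. The input $\bx\in[0,1]^d$ is carried along.

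Let $\hat G_{r,v}$ and $\hat\ell_r$ be the affine functions with the computed coefficients. On $[-1,2]^d$ we have $|\hat G_{r,v}-G_v^{\pi^r}|\leq\eta$. Likewise $|\hat\ell_r-\ell^{\pi^r}|\leq\eta$, provided that the coefficients of $\ell^{\pi^r}$ lie in $[-6d,6d]$. We represent each computed coefficient as a difference of two non-negative binary numbers of magnitude $O(d)$. For a bit $b$ we have $bx_i=[x_i+b-1]_+$. So after one more layer, the numbers $\hat G_{r,v}(\bx_j)$ and $Y_r=\hat\ell_r(\bx)$ are linear combinations of neurons with coefficients $O(d)$. Another layer gives the penalties
\[
P_{r,j}=D_r+\sum_v[-\hat G_{r,v}(\bx_j)]_+~.
\]
Let $g_a(y,P)=[\clip_a(y)-P]_+-[-\clip_a(y)-P]_+$. This equals $y$ if $P=0$ and $|y|\leq a$, and it equals $0$ if $P\geq a$. The output of the trial is
\begin{equation}\label{eq:trial}
\sum_{r}g_2\Big(Y_r,\frac{2}{\theta h}P_{r,0}\Big)+\sum_{j=1}^{\nu}\sum_{r,r'}g_{15d\gamma_j}\Big(Y_r-Y_{r'},\frac{15d}{\theta}(P_{r,j}+P_{r',j-1})\Big)~.
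\end{equation}
No weight here involves $1/\gamma_j$ for $j>0$. The entire trial has constant depth, and its width and parameters are at most $\poly(S)$.

\textbf{Correctness of a trial.}
Consider the following conditions.
\begin{itemize}
\item[(a)] The list contains the pattern of every $\bx_j$.
\item[(b)] The bits of $\bc$ are computed correctly, and $|G_v^{\pi^r}(\bx_j)|\geq2\theta\gamma_j$ for all $r,v,j$.
\end{itemize}
By Lemma~\ref{lem:grid}, condition (a) fails with probability at most $2q^m$ over $\bx\sim\mu$, $\tau$ and $\xi$.

We claim that for \emph{every} $\bx$, condition (b) fails with probability at most $q$. The bits are wrong with probability at most $q/2$. Now fix $\tau$, and hence the list, and consider $G=G_v^{\pi^r}$. If all linear coefficients of $G$ have absolute value below $1/(4d)$, then its constant term is $\pm1$ and $|G|\geq\frac12$ on $[-1,2]^d$. Otherwise, the inequality $|G(\bx_j)|<2\theta\gamma_j$ confines one coordinate of $\xi$, given the others, to an interval of length at most $16d\theta$. This has probability at most $8d\theta$. A union bound over $r,v,j$ gives $q/2$, proving the claim.

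Assume (a) and (b), and let $r_j$ be the first index of the pattern of $\bx_j$ in the list. By (b), \eqref{eq:wrong} and $\eta\leq\theta\gamma_j$,
\begin{equation}\label{eq:penalty}
P_{r_j,j}=0,\qquad\text{and}\qquad P_{r,j}\geq\theta\gamma_j\ \text{ for }r\neq r_j~.
\end{equation}
Let $\pi=\pi^{r_j}$. Every $G_v^\pi$ is at least $2\eta$ at $\bx_j$ and has coefficients bounded by $1$. So $N=\ell^\pi$ at $\bx_j$ and at every point $\bx_j+2\eta\be_i$. At these points $N$ is within $\eta$ of the $1$-Lipschitz function $f$. Hence the linear coefficients of $\ell^\pi$ are at most $2$ in absolute value, and its constant term is at most $1+\eta+4d\leq6d$ in absolute value. It follows that
\[
|Y_{r_j}-f(\bx)|\leq\eta+|\ell^\pi(\bx)-\ell^\pi(\bx_j)|+|N(\bx_j)-f(\bx_j)|+|f(\bx_j)-f(\bx)|\leq2\eta+3d\gamma_j\leq5d\gamma_j~.
\]
In particular, $|Y_{r_0}|\leq2$ and $|Y_{r_j}-Y_{r_{j-1}}|\leq15d\gamma_j$. By~\eqref{eq:penalty}, the output~\eqref{eq:trial} equals
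\[
Y_{r_0}+\sum_{j=1}^\nu(Y_{r_j}-Y_{r_{j-1}})=Y_{r_\nu}~,
\]
which is within $5d\gamma_\nu\leq\epsilon/2$ of $f(\bx)$.

\textbf{Amplification.}
Let $\hat N$ be the median of $2m+1$ independent trials, each clipped to $[-1,1]$. A comparator is computed by one ReLU layer with constant weights, and $n$ numbers can be sorted by $O(\log n)$ layers of disjoint comparators~\cite{AKS}. The sorting layers multiply the cost by $(2m)^{O(1+\log m)}\leq2^{O(m)}$. Thus $\cost(\hat N)\leq\poly(S)$.

The median is within $\epsilon/2$ of $f(\bx)$ unless (a) fails in some trial or (b) fails in at least $m+1$ trials. The trials are independent given $\bx$, so this has probability at most
\[
(2m+1)\cdot2q^m+2^{2m+1}q^{m+1}\leq(14q)^m\leq\epsilon^2/8~.
\]
The error is always at most $2$. Its expected square is therefore at most $\epsilon^2/4+4\cdot\epsilon^2/8=3\epsilon^2/4$. Some fixed choice of the shifts and perturbations does at least as well, which proves the theorem. \qed

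\medskip
To verify Remark~\ref{rem:approx}, note that we used $|N-f|\leq\eta$ only at the points $\bx_j$ and $\bx_j+2\eta\be_i$ of the trials, and there are $\poly(S)$ such points. For uniform $\bx$, the reflection of $\bx_j$ into the cube is uniform, because the coordinates of $\xi$ are independent and symmetric. The reflection of $\bx_j+2\eta\be_i$ has density at most $3$. Choose the bias perturbation to change the network by at most $\eta/2$. Since $\eta\geq s^{-O(m^2)}$, Markov's inequality shows that for large $C$ all the required inequalities hold except with probability $\epsilon^2/16$. This adds at most $\epsilon^2/4$ to the expected squared error.

\subsection{Proof of Theorem~\ref{thm:lower}}

For a network of depth $k$, not necessarily constant, let $\Gamma_i=B_1\prod_{l=2}^in_{l-1}B_l$ and $\Gamma=\Gamma_k$. The input to a neuron in layer $i$ is $\Gamma_i$-Lipschitz. The following lemma says that if two points give every neuron nearly the same input, in the multiplicative sense, then a displacement has nearly the same effect at both.

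\begin{lemma}\label{lem:rect}
Let $0\leq\eta\leq1$, and suppose that $|z_v(\bp')-z_v(\bp)|\leq\eta|z_v(\bp)|$ for every hidden neuron $v$. Then for every vector $\bw$,
\[
|N(\bp'+\bw)-N(\bp')-N(\bp+\bw)+N(\bp)|\leq2k\eta\Gamma\|\bw\|_1~.
\]
\end{lemma}

\begin{proof}
Let $\varphi(z,\zeta)=[z+\zeta]_+-[z]_+$. This function is positively homogeneous, is $1$-Lipschitz in $\zeta$, and satisfies $|\varphi(z,\zeta)|\leq|\zeta|$. Hence, for $|\lambda-1|\leq\eta$,
\begin{equation}\label{eq:phi}
|\varphi(\lambda z,\zeta')-\varphi(z,\zeta)|\leq|\zeta'-\lambda\zeta|+|\lambda-1|\,|\varphi(z,\zeta)|\leq|\zeta'-\zeta|+2\eta|\zeta|~.
\end{equation}
For a neuron $v$ in layer $i$, put $\zeta_v=z_v(\bp+\bw)-z_v(\bp)$ and $\zeta'_v=z_v(\bp'+\bw)-z_v(\bp')$. Then $|\zeta_v|\leq\Gamma_i\|\bw\|_1$. We show by induction that
\[
|\zeta'_v-\zeta_v|\leq2(i-1)\eta\Gamma_i\|\bw\|_1~.
\]
In the first layer, $\zeta'_v=\zeta_v$. In a hidden layer $i$, the two increments of the output of $v$ are $\varphi(z_v(\bp),\zeta_v)$ and $\varphi(z_v(\bp'),\zeta'_v)$. By~\eqref{eq:phi}, they differ by at most $2i\eta\Gamma_i\|\bw\|_1$. Passing to the next layer multiplies this bound by at most $n_iB_{i+1}$. The lemma follows by taking $v$ to be the output neuron.
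\end{proof}

\textbf{The function.}
Put $K=d^m$ and $\delta=K^{-5}$. The function depends on $m+1$ coordinates, which we denote by $(t,\by)\in[0,1]\times[0,1]^m$. Let
\[
t_\bb=\frac1K\Big(\frac12+\sum_{i=1}^m(b_i-1)d^{i-1}\Big),\qquad f(t,\by)=\Big[\delta-\min_{\bb\in[d]^m}\|(t,\by)-(t_\bb,4\delta\bb)\|_1\Big]_+~.
\]
The function $f$ is $1$-Lipschitz. The numbers $t_\bb$, $\bb\in[d]^m$, are the midpoints of the $K$ equal subintervals of $[0,1]$.

Let $a(y)$ be the distance from $y$ to $\{4\delta b:b\in[d]\}$. Let $r(y)$ be a continuous piecewise linear function with $O(d)$ pieces that equals $b$ whenever $|y-4\delta b|\leq\delta$, for $b\in[d]$. Each of $a$ and $r$ is computed by one hidden layer of width $O(d)$. We have
\[
f(t,\by)=\Big[\delta-\sum_{i=1}^ma(y_i)-\big|t-t_{(r(y_1),\ldots,r(y_m))}\big|\Big]_+~,
\]
where $t_\bb$ is extended to real $\bb$ by the same affine formula. Indeed, both sides vanish if some $a(y_i)\geq\delta$. Otherwise, both equal $[\delta-\|(t,\by)-(t_\bb,4\delta\bb)\|_1]_+$ for the unique $\bb\in[d]^m$ with $\|\by-4\delta\bb\|_\infty<\delta$. This formula is a network of depth $4$ and width $O(md)$.

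\textbf{The lower bound.}
Let $N$ have depth $k$ and cost less than $K$. Then $k\leq K$, $d\Gamma\leq K$ and $\prod_{i=1}^{k-1}(n_i+1)<K$. Fix the $d-m-1$ unused coordinates arbitrarily.

We count pieces on the line $\by=\mathbf 0$, as in~\cite{Telgarsky}. On each interval where the earlier layers are affine, the neurons of layer $i$ create at most $n_i$ new cut points. So the line splits into fewer than $K$ intervals, on each of which every $z_v$ is affine and does not change sign. Hence, for some $\bb\in[d]^m$, the open interval of radius $1/(2K)$ around $t_\bb$ contains no cut point. On this interval the slope of $z_v$ is at most $2K|z_v(t_\bb,\mathbf 0)|$ in absolute value.

We can therefore apply Lemma~\ref{lem:rect} with
\[
\bp=(t_\bb,\mathbf 0),\qquad\bp'=(t_\bb+\delta,\mathbf 0),\qquad\bw=(0,4\delta\bb),\qquad\eta=2K\delta~.
\]
The alternating sum of the four values of $N$ has absolute value at most
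\[
2k\cdot2K\delta\cdot\Gamma\cdot4\delta md\leq16K^4\delta^2<\delta/2~.
\]
On the other hand, $f(\bp+\bw)=\delta$, and $f$ vanishes at the other three points. All four points lie in the cube, and at one of them $|N-f|>\delta/8\geq K^{-6}$. This proves the bound in the supremum norm.

The function $N-f$ has Lipschitz constant at most $\Gamma+1\leq2K/d$. Thus $|N-f|>\delta/16\geq K^{-6}$ on a subcube of $[0,1]^{m+1}$ with side $\delta/(32K)\geq K^{-7}$. Since this holds for every value of the unused coordinates,
\[
\|N-f\|_{L_2}>K^{-6-7(m+1)/2}\geq K^{-13m}=d^{-13m^2}~.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}

Put $D=k-4$, and assume that the conclusion is false. Then for every constant $D'$ there is a constant $a$ such that every single-output threshold circuit of depth $D'$ and size at most $n$, where $n\geq2$, has an equivalent of depth $D$ and size at most $n^a$. To see this, apply the assumption to the family consisting of a worst such circuit for each $n$. We construct an approximation of $f_d$ within $2\epsilon$, of depth $k$ and width $d^{O(m)}$, contrary to the hypothesis.

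Perturb the given depth-$k'$ network to a generic network $N$ with $\|N-f_d\|_{L_2(\mu_d)}\leq3\epsilon/2$. The same bound holds for $\clip_1(N)$. Let $s=\poly(d)$ bound $d$, the number of hidden neurons and the regularity parameter. Put $S=s^m$, so that $\epsilon\geq S^{-m}$. Apply Lemma~\ref{lem:grid} with $q=1/(64R^2S^2)$. We can fix $\tau$ so that the list $(\pi^1,\ldots,\pi^R)$ misses the pattern of $\bx\sim\mu_d$ with probability at most $2q^m\leq\epsilon^2/(32R^2)$.

From the bits of $\bc$, a threshold circuit of constant depth and size $\poly(S)$ computes all monomials of degree at most $k'$ in each $\pi^r$, including the constant monomial. It also computes the bits $D_r$ indicating that $\pi^r$ occurs earlier in the list. Applying our assumption to each output gives an equivalent layered circuit of depth $D$ and size $\poly(S)$, with integer weights. The hidden layers of the new network are as follows.
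\begin{itemize}
\item Layer $1$ computes the bits of $\bc$. Layers $2,\ldots,D$ simulate the first $D-1$ layers of the circuit. All these layers also carry $\bx$.
\item Layer $D+1$ handles the output gates. If such a gate has integer input $t$ and output $b$, then
\[
b=[t]_+-[t-1]_+\qquad\text{and}\qquad bx_i=[t-1+x_i]_+-[t-1]_+~.
\]
Therefore every $z_v^{\pi^r}(\bx)$, every $\ell^{\pi^r}(\bx)$ and every $D_r$ is a linear combination of neurons in this layer.
\item Layer $D+2$ computes $[\ell^{\pi^r}(\bx)\pm1]_+$, $[D_r]_+$ and $V_{r,v}=[-(2\pi^r_v-1)z_v^{\pi^r}(\bx)]_+$.
\item Layer $D+3$ computes, for a large number $\Lambda$,
\[
U_r=\Big[1+\clip_1(\ell^{\pi^r}(\bx))-2[D_r]_+-\Lambda\sum_vV_{r,v}\Big]_+~.
\]
\end{itemize}
The output is $\sum_rU_r-1$. The depth is $D+4=k$, and the width is $\poly(S)=d^{O(m)}$.

No $z_v^\pi$ vanishes identically, and $\mu_d$ has a density. So by taking $\Delta$ small and $\Lambda$ large, we can ensure that, outside a set of probability $\epsilon^2/(32R^2)$, the bits of $\bc$ are correct and $\Lambda|z_v^\pi(\bx)|\geq2$ for all $\pi$ and $v$. Suppose that this holds and that the pattern of $\bx$ is listed. At its first occurrence we have $U_r=1+\clip_1(N(\bx))$. Every other $U_r$ vanishes, either because $D_r=1$ or by~\eqref{eq:wrong}.

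Thus the output equals $\clip_1(N(\bx))$ except with probability $\epsilon^2/(16R^2)$. Whatever the earlier layers compute, each $U_r$ lies in $[0,2]$, so the difference never exceeds $2R$. The $L_2(\mu_d)$ distance to $\clip_1(N)$ is therefore at most $\epsilon/2$, and the distance to $f_d$ is at most $2\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:hierarchy}}

\begin{lemma}\label{lem:cubes}
Let $d\geq512$, $m\geq1$ and $\delta=d^{-9m}$. There are disjoint cubes $Q_\bb=\bp_\bb+[0,\delta]^m\subseteq[0,1]^m$, indexed by $\bb\in[d]^m$, such that every hyperplane meets fewer than $8^m$ of them. Moreover, there is a network $F:\reals^m\to\reals^m$ of depth $2$ and width $O(md)$ with $F(\bx)=(\bx-\bp_\bb)/\delta$ on each $Q_\bb$.
\end{lemma}

\begin{proof}
For $j\in[m]$ and $a\in[d]$, let $\bg_{j,a}$ be independent and uniform in $[0,\frac1{4dm}]^m$. Define
\[
\bv_{j,a}=\frac{a-1}{d}\be_j+\bg_{j,a},\qquad\bp_\bb=\sum_{j=1}^m\bv_{j,b_j}~.
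\]
On $Q_\bb$, the coordinate $x_j$ lies in $I_{b_j}$, where $I_a=\frac{a-1}d+[0,\frac1{2d}]$. These intervals are disjoint. Let $V_j:\reals\to\reals^m$ be continuous and piecewise linear, with $O(d)$ pieces, and equal to $\bv_{j,a}$ on $I_a$. Then $F(\bx)=(\bx-\sum_jV_j(x_j))/\delta$ has the required form.

Let $\chi_\bb\in\{0,1\}^{[m]\times[d]}$ be the indicator of $\{(j,b_j):j\in[m]\}$, and put $r=3m$. A subspace of dimension $l$ contains at most $2^l$ Boolean vectors, since some $l$ coordinates determine the rest. So a hyperplane that meets $8^m=2^r$ cubes meets $r$ cubes whose vectors $\chi_\bb$ are linearly independent.

Write such a hyperplane as $\inner{\bw,\bx}=c$ with $\|\bw\|_\infty=1$. Round $\bw$ to $\bw'\in\delta\integers^m$ with $\|\bw'\|_\infty=1$ and $\|\bw'-\bw\|_\infty\leq\delta$. For each of the $r$ cubes, $|\inner{\bw',\bp_\bb}-c|\leq2m\delta$. Thus the $r$ numbers $\inner{\bw',\bp_\bb}$ are within $4m\delta$ of the first of them, which lies in $[-m,m]$. This confines the vector of these numbers to a fixed set of volume at most $2m(8m\delta)^{r-1}\leq(8m)^r\delta^{r-1}$.

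Now fix $\bw'$ and $r$ indices with independent $\chi_\bb$, and choose $i$ with $|w'_i|=1$. The matrix with rows $\chi_\bb$ has $r$ columns whose determinant is a non-zero integer. Condition on all the random entries except the $i$-th coordinates of the $r$ vectors $\bg_{j,a}$ that correspond to these columns. The vector of the numbers $\inner{\bw',\bp_\bb}$ then has density at most $(4dm)^r$.

There are at most $(3/\delta)^m$ choices of $\bw'$ and at most $d^{mr}$ choices of indices. Hence the probability that some hyperplane meets $8^m$ cubes is at most
\[
(3/\delta)^md^{mr}(32dm^2)^r\delta^{r-1}\leq\big(3\cdot32^3m^6d^{3m+3}\delta\big)^m<(d^{4m+5}\delta)^m\leq1~.
\]
Here we used $r-1-m\geq m$, $3\cdot32^3<d^2$ and $m^6\leq d^m$. So a suitable choice exists.
\end{proof}

Let $\psi(t)=[2t]_+-2[2t-1]_++[2t-2]_+$ be the tent function, which takes values in $[0,1]$. Let $F^{k-1}$ be the $(k-1)$-fold composition of $F$, and define
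\[
f(\bx)=\psi\big((F^{k-1}(x_1,\ldots,x_m))_1\big)~.
\]
This is a network with $k$ hidden layers and width $O(md)$.

Let $N$ have $k-1$ hidden layers and width at most $(d/8)^m$, and fix $x_{m+1},\ldots,x_d$ arbitrarily. The hyperplanes of the non-constant neurons in the first layer meet fewer than $d^m$ of the cubes. Hence the first layer is affine on some $Q_\bb$. In the coordinates $F(\bx)\in[0,1]^m$, the restriction of $N$ to $Q_\bb$ is therefore a network with one hidden layer fewer and no larger width.

After $k-1$ such steps, we obtain a cube of side $\delta^{k-1}$ on which $N$ is affine, and which $F^{k-1}$ maps onto $[0,1]^m$ by a translation and a dilation. For a uniform point $\by\in[0,1]^m$, the variable $\psi(y_1)$ has variance $1/12$ and is uncorrelated with every coordinate. Its squared $L_2$ distance from every affine function is thus at least $1/12$. This holds for every value of the fixed coordinates, so
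\[
\|N-f\|_{L_2}\geq\sqrt{\delta^{m(k-1)}/12}=\frac{d^{-9(k-1)m^2/2}}{\sqrt{12}}>2d^{-5km^2}~.
\]
This completes the proof. \qed

\end{document}
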